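# A Globally Exponentially Stable Position Observer for Interior Permanent Magnet Synchronous Motors with Arbitrary Gains and Saliency, under a Corrected Excitation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortega, Yi, Vukosavic, Nam and Choi stated that a gradient observer for the interior permanent magnet synchronous motor is globally exponentially stable if a regressor is persistently exciting and the saliency, adaptation gain and filter bandwidth are small. Later work dropped the bound on the gain. We show that this excitation hypothesis is insufficient for any observer. We replace it, and we remove all three smallness conditions. For a motor with known parameters, bounded signals and active flux bounded away from zero, the new observer is globally exponentially stable under the new excitation condition. After one excitation window, its guaranteed rate is proportional to the gain.

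For uniformly continuous currents, the condition holds at any saliency if the active flux is positive and the rotor completes an electrical turn in every window of some fixed length. For such currents, and under the uniform version of the original saliency bound, the condition is also necessary for the existence of any noise-robust exponential estimator.

## 1 Introduction

Sensorless control requires the rotor angle to be reconstructed from the stator voltages and currents. In a surface-mount permanent magnet motor the flux lies on a known circle. This fact underlies the gradient observer of [3] and its globally convergent, convexified version [4]. In the interior permanent magnet synchronous motor (IPMSM) the circle becomes a limaçon. As the current grows, this curve loses convexity and then crosses itself.

Global exponential stability (GES) of an IPMSM observer was stated in [1, Proposition 1]. That result assumes small saliency, a small adaptation gain, a small filter bandwidth, and persistency of excitation (PE) of a regressor $\Phi$. In [2, Proposition 1] the gain is arbitrary, and the other three hypotheses remain.

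Another globally stable design is given in the report [5], which we know only through the account in [2]. Adaptive schemes are shown to converge locally in [6] and to have bounded errors in [7]. The motor is known not to be globally observable [8]. The observers of [9] accept polynomial outputs, but they need excitation of an overparameterized regressor. For the quartic constraint of the IPMSM, this fails in steady state.

The contributions of this paper are the following. All assume known parameters, bounded signals and an active flux bounded away from zero.

- The hypotheses of [1, 2] do not guarantee convergence of any observer, so both propositions are false as stated (Proposition 1).
- Under a corrected excitation condition, a new observer is GES for **every gain, every bandwidth and every saliency**. Its overshoot bound does not depend on the tuning, and it tolerates small sensor errors (Proposition 2).
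- For uniformly continuous currents, we give four sufficient conditions for excitation (Proposition 3). One of them has an optimal threshold.
- If moreover $\sup|L_0\mathbf i|<\psi$, the excitation condition is **necessary** for any robust exponential estimator. It also holds whenever the error system of [1], with a small cut-off parameter, really is uniformly GES (Proposition 4).

Several ingredients are borrowed. We recall the limaçon description from the work of Praly and coworkers, and do not claim it. Treating the flux offset as a parameter comes from [10], and the regressor filter from [11]. The use of positive semidefinite moment matrices to discard nonreal solutions comes from [12]. Lemma 2 is an argument of Cayley–Bacharach type [13]; the relevance of three quadrics in projective space to sums of squares was shown in [14]. The new point is that one convex relaxation of fixed size is exact, with a uniform error bound, on every sufficiently excited motor trajectory.

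Section 2 gives the model and the counterexample, and Section 3 the regression equation. The observer is in Section 4. Section 5 studies the excitation condition, and Section 6 concludes.

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $\mathbf v,\mathbf i,\lambda\in\mathbb R^2$ | Stator voltage, current and flux |
| $\theta$, $\mathbf c(\theta)$ | Electrical angle, $\mathrm{col}(\cos\theta,\sin\theta)$ |
| $R$; $\psi,L_d,L_q>0$ | Resistance; magnet flux and inductances |
| $L_0$, $L_s$ | $L_d-L_q$, $(L_d+L_q)/2$ |
| $\langle\cdot,\cdot\rangle$, $\Vert\cdot\Vert$ | Frobenius inner product and norm |
| $N_-$ | Symmetric matrix $N$ with its positive eigenvalues set to zero |
| $\tilde{(\cdot)}$ | Estimate minus true value |
| $K$ | A constant that may change from line to line |

## 2 The Motor Model and the PE Hypothesis

In the stationary frame the IPMSM is described by
$$
\dot\lambda=\mathbf v-R\mathbf i,\qquad \lambda=L_q\mathbf i+\big(\psi+L_0\mathbf i^\top\mathbf c(\theta)\big)\mathbf c(\theta).\tag{1}
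$$
The signals $\mathbf i$ and $\theta$ are continuous. As in [1, 2], no mechanical model is imposed.

Write $\mathbf c=\mathbf c(\theta)$, $a:=L_0\mathbf i$, $r:=\psi+a^\top\mathbf c$ and $\kappa:=\|a\|_\infty/\psi$. The active flux $\mathbf x$ of [15] and an auxiliary flux $\mu$ are
$$
\mathbf x:=\lambda-L_q\mathbf i=r\mathbf c,\qquad
\mu:=\lambda-L_s\mathbf i=\mathbf x-\tfrac12a=\psi\mathbf c+(\mathbf c\mathbf c^\top-\tfrac12I_2)a.\tag{2}
$$
We keep the following hypothesis of [1].

**Assumption 1.** The signals $\mathbf v,\mathbf i,\lambda$ are bounded, and $|\mathbf x|\ge x_{\min}>0$.

In [1, 2] it is further assumed that $|a|<\psi$ and that the regressor
$$
\Phi=2\beta\mu-\zeta,\qquad \dot\zeta=-\beta\zeta+2\beta^2\mu\tag{3}
$$
is PE. Equivalently, $\Phi=\frac{2\beta p}{p+\beta}[\mu]$ with $p=d/dt$. The bandwidth $\beta$ is called $\alpha$ in those papers.

**Proposition 1.** Let $L_0\neq0$. There are two solutions of (1) with the same $(\mathbf v,\mathbf i)$ whose angles differ by $\pi$ and whose fluxes differ by $2\psi$ in norm. Both satisfy Assumption 1 and $\kappa<1$, and for both $\Phi$ is PE for every $\beta>0$.

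*Proof.* Take $\theta$ constant and $a=a_0\mathbf c(\omega t)$, with $0<a_0<\psi$ and $\omega\ne0$. Define $\lambda$ and $\mathbf v$ by (1). Then $(\lambda-2\psi\mathbf c,\theta+\pi)$ solves (1) with the same voltage and current. Both active fluxes have norm at least $\psi-a_0$.

By (2), in both solutions $\mu$ moves uniformly on a circle of radius $a_0/2$. Hence $\Phi$ converges exponentially to a uniform circular motion of nonzero radius, and is PE. ∎

An observer produces the same estimate for both solutions, so it cannot converge on both. This is the magnet polarity ambiguity, which is well known in drive practice. The proofs in [1, 2] miss it because they keep the PE constants fixed while $\beta\to0$, although $\Phi$ itself shrinks with $\beta$.

## 3 An Exact Regression Equation of the IPMSM

Define
$$
F(y,a):=(|y|^2-a^\top y)^2-\psi^2|y|^2,\qquad y\in\mathbb R^2.
$$
Its zeros are $y=0$ and the points of the limaçon $\{(\psi+a^\top\mathbf c(\vartheta))\mathbf c(\vartheta):\vartheta\in\mathbb R\}$. Indeed, if $y\ne0$ and $|y|^2-a^\top y=\pm\psi|y|$, take $\mathbf c(\vartheta)=\pm y/|y|$.

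Let $J$ be the rotation by $\pi/2$, and let $a_q:=a^\top J\mathbf c$. Since $|\mathbf x|^2-a^\top\mathbf x=\psi r$,
$$
F(\mathbf x,a)=0,\qquad \nabla_yF(\mathbf x,a)=2\psi r\,(r\mathbf c-a_qJ\mathbf c).\tag{4}
$$

Let $\mathcal P_k$ be the space of real polynomials in $\eta\in\mathbb R^2$ that have degree at most $k$ in each of $\eta_1\pm j\eta_2$. It is translation invariant and has dimension $(k+1)^2$. A basis of $\mathcal P_1$ is $1,\eta_1,\eta_2,|\eta|^2$. A basis of $\mathcal P_2$ is
$$
m(\eta):=\mathrm{col}\big(1,\eta_1,\eta_2,\eta_1^2,\eta_1\eta_2,\eta_2^2,\eta_1|\eta|^2,\eta_2|\eta|^2,|\eta|^4\big),
$$
and the entries of $mm^\top$ span $\mathcal P_4$.

**Lemma 1.** Let $q:=|y|^2-a^\top y$, $d:=2y-a$ and
$$
\varphi(y,a):=\mathrm{col}\big(q^2-\psi^2|y|^2,\ 2qd-2\psi^2y,\ d_1^2+2q-\psi^2,\ 2d_1d_2,\ d_2^2+2q-\psi^2,\ 2d,\ 1\big).
$$
Then $F(y+\eta,a)=\varphi(y,a)^\top m(\eta)$. In particular, for every $\xi\in\mathbb R^2$,
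$$
\varphi(\xi-L_q\mathbf i,a)^\top m(\lambda-\xi)=0.\tag{5}
$$

*Proof.* Expand $F(y+\eta,a)=(q+d^\top\eta+|\eta|^2)^2-\psi^2|y+\eta|^2$, and use (4). ∎

Unlike the regression in [1, 2], equation (5) has no perturbation term. It cannot, however, be solved by linear methods alone. At constant speed and constant rotor-frame currents,
$$
F(\mathbf x(t)+e,a(t))=F(\mathbf x(0)+\exp(-\omega tJ)e,a(0))
$$
contains only harmonics of order at most two. For constant $\lambda-\xi$, the regressor then spans at most five dimensions, while there are eight unknown monomials. The next lemma shows that positivity supplies the missing information.

**Lemma 2.** Let $f_k(e)=F(y_k+e,a_k)$ for $k=1,\dots,n$, where $y_k\ne0$ and $f_k(0)=0$. Suppose that $\sum_kf_k(e)^2\ge\delta_0|e|^2$ on $\mathbb R^2$ for some $\delta_0>0$. Let $\Lambda$ be a linear functional on $\mathcal P_4$ such that

1. $\Lambda(1)=0$;
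2. $\Lambda(f_kg)=0$ for all $k$ and all $g\in\mathcal P_2$;
3. $\Lambda(g^2)\ge0$ for all $g\in\mathcal P_2$ with $g(0)=0$.

Then $\Lambda=0$.

*Proof.* Let $U:=\mathrm{span}\{f_k\}$. By hypothesis, $0$ is the only common real zero of $U$, and the gradients $\nabla f_k(0)$ span $\mathbb R^2$.

The substitution $X=(1,e_1,e_2,|e|^2)$ identifies $\mathcal P_k$ with the degree $k$ part of
$$
\mathcal R:=\mathbb R[X_0,X_1,X_2,X_3]/(X_0X_3-X_1^2-X_2^2).
$$
Over $\mathbb C$ this quadric is $\mathbb P^1\times\mathbb P^1$, with affine coordinates $e_1\pm je_2$. The elements of $\mathcal P_k$ become forms of bidegree $(k,k)$.

*Step 1: $U$ contains two coprime forms.* Let $G$ be the greatest common divisor of the forms in $U$. Conjugation exchanges the two factors $\mathbb P^1$ and fixes every element of $U$. So $G$ has bidegree $(l,l)$ and can be scaled to lie in $\mathcal P_l$.

Suppose $l\ge1$. If $G(0)=0$, all the $\nabla f_k(0)$ are multiples of $\nabla G(0)$, which is excluded. Since zeros of $G$ are common zeros of $U$, it follows that $G$ has no zero in $\mathbb R^2$.

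Now $f_1$ vanishes at $0$, and vanishes together with its gradient at $-y_1$. The same is then true of $f_1/G\in\mathcal P_1$. An element of $\mathcal P_1$ with a double zero at $-y_1$ is a multiple of $|e+y_1|^2$. Since $y_1\neq0$, vanishing at $0$ forces $f_1=0$, a contradiction.

Thus $G$ is constant. For each irreducible factor of $f_1$, its multiples in $U$ form a proper subspace. Choose $f_*\in U$ outside these finitely many subspaces. Then $f_1$ and $f_*$ have finitely many common zeros on the complex quadric.

*Step 2: an algebra of dimension eight.* Choose a real linear form $\ell$ that vanishes at none of these points. We use the following standard fact [16, Chapters 18 and 21]. Four forms of positive degree in four variables, with no nontrivial common complex zero, are a regular sequence. The quotient by them has a one-dimensional socle, where the socle is the space of elements annihilated by all linear forms.

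Apply this to the quadric, $f_1$, $f_*$ and $\ell$. Then $\ell$ is not a zero divisor in $B:=\mathcal R/(f_1,f_*)$. The quotient $\bar B:=B/\ell B$ has Hilbert series $(1+t)^3$, and its socle is $\bar B_3$.

Let $A_k:=\{b/\ell^k:b\in B_k\}\cong B_k$, $A_{-1}:=0$ and $A:=\bigcup_k A_k$. Since $A_k/A_{k-1}\cong\bar B_k$, the spaces $A_0,A_1,A_2,A_3$ have dimensions $1,4,7,8$, and $A=A_3=A_4$. We claim that
$$
A_2+\mathfrak a=A\quad\text{for every nonzero ideal }\mathfrak a\subset A.\tag{6}
$$
Otherwise $\mathfrak a\subset A_2$. Let $k\le2$ be minimal with $\mathfrak a\subset A_k$, and take $b\in\mathfrak a\setminus A_{k-1}$. Then $bA_1\subset A_k$, so $b$ defines a nonzero socle element of degree $k<3$. This is impossible.

*Step 3: reduction to the common zeros of $U$.* By condition 2, the formula $\bar\Lambda(g/\ell^4):=\Lambda(g)$ defines a functional on $A=A_4$.

Let $f\in U$. The element $f/\ell^2$ vanishes at the point $o:=(1,0,0,0)$, so it is not a unit of the finite-dimensional algebra $A$. Its annihilator is therefore a nonzero ideal. By (6), $(f/\ell^2)A=(f/\ell^2)A_2$, and $\bar\Lambda$ vanishes on this space by condition 2. Hence $\bar\Lambda$ vanishes on the ideal $I$ generated by $U/\ell^2$.

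The algebra $A/I$ is a product of local algebras, supported at the common zeros of $U$. The factor at $o$ is $\mathbb R$, because the gradients there span $\mathbb R^2$. There is no other real common zero: the only real point of the quadric with $X_0=0$ is $(0,0,0,1)$, where every $f_k$ equals $1$.

Thus $A/I=\mathbb R\times A'$, and all residue fields of $A'$ are $\mathbb C$. By Hensel's lemma, $A'$ contains an element $\iota$ with $\iota^2=-1$. So $\dim A'$ is even and $\dim A/I$ is odd. Since $\dim A=8$, we have $I\ne0$. By (6), $A_2$ maps onto $A/I$.

*Step 4: positivity.* For $b\in A'$, the element $(0,b)$ is the image of some $g\in\mathcal P_2$ with $g(0)=0$. Condition 3 gives $\bar\Lambda(0,b^2)\ge0$. Replacing $b$ by $\iota b$ gives the opposite inequality. Squares span $A'$, so $\bar\Lambda$ vanishes on $A'$. Therefore $\Lambda$ is a multiple of evaluation at $0$, and condition 1 gives $\Lambda=0$. ∎

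## 4 Main Result

We replace PE of $\Phi$ by the requirement that no constant flux offset can keep satisfying the motor constraint.

**Assumption 2.** There are $T,\delta>0$ such that
$$
\int_t^{t+T}F(\mathbf x(s)+e,a(s))^2\,ds\ge\delta|e|^2\qquad\text{for all }e\in\mathbb R^2,\ t\ge0.
$$

The observer uses the following objects.

- $\mathcal M$ is the 25-dimensional space of symmetric matrices $\Lambda(mm^\top)$, where $\Lambda$ is a linear functional on $\mathcal P_4$ applied entrywise. Its subsets with $(1,1)$ entry $0$ and $1$ are $\mathcal M_0$ and $\mathcal M_1$. The constant linear map $\Pi$ is the orthogonal projection of $\mathbb R^{9\times9}$ onto $\mathcal M_0$.
- The matrices $S(\eta)$ and $D(\nu)$ are defined by $m(\eta+e)=S(\eta)m(e)$ and $\frac{\partial m}{\partial e}(e)\,\nu=D(\nu)m(e)$. Note that $D$ is linear in $\nu$ and $S(\eta)^{-1}=S(-\eta)$. The map $N\mapsto SNS^\top$ preserves $\mathcal M_0$ and $\mathcal M_1$, and $N\mapsto DN+ND^\top$ sends $\mathcal M$ into $\mathcal M_0$.
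- $\pi_t$ is the projection onto the closed disc $\mathcal D(t)$ with centre $L_s\mathbf i(t)$ and radius $2\psi+|a(t)|/2$.

**Proposition 2.** Let (1) satisfy Assumptions 1 and 2, and let $\alpha,\gamma>0$ be arbitrary. Put $\nu:=\alpha(\xi-\pi_t(\xi))$, $D:=D(\nu)$ and $\phi:=\varphi(\xi-L_q\mathbf i,a)$. Define the observer
$$
\begin{aligned}
\dot\xi&=\mathbf v-R\mathbf i-\nu, &&\xi(0)\in\mathcal D(0),\\
\dot Q&=-\alpha Q-D^\top Q-QD+\alpha\phi\phi^\top, &&Q(0)=0,\\
\dot{\hat M}&=D\hat M+\hat MD^\top-\gamma\,\Pi\big[Q\hat M+\hat M_-\big], &&\hat M(0)\in\mathcal M_1,\\
\hat\lambda&=\xi+\mathrm{col}(\hat M_{21},\hat M_{31}),\qquad \hat{\mathbf x}=\hat\lambda-L_q\mathbf i,\\
\hat\theta&=\arg\big[(|\hat{\mathbf x}|^2-a^\top\hat{\mathbf x})\,\hat{\mathbf x}\big],
\end{aligned}\tag{7}
$$
with $\arg0:=0$. Let $M:=m(\lambda-\xi)m(\lambda-\xi)^\top$. All observer states are bounded. There are $K_0>0$, independent of $\alpha$ and $\gamma$, and $\rho>0$, independent of $\gamma$, with the following properties.

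**P1.** For all $t\ge0$,
$$
|\tilde\lambda(t)|\le\|\tilde M(t)\|\le K_0\exp\big(-\rho\gamma\max\{t-T,0\}\big)\,\|\tilde M(0)\|.
$$

**P2.** Given any $\lambda_0\in\mathbb R^2$, take $\xi(0)=\pi_0(\lambda_0)$. Let $\hat M(0)$ have first row and column $\mathrm{col}(1,\lambda_0-\xi(0),0,\dots,0)$, and zeros elsewhere. Then $\hat\lambda(0)=\lambda_0$ and, with $\tilde\theta$ taken in $(-\pi,\pi]$,
$$
|\tilde\lambda(t)|+|\tilde\theta(t)|\le K_0\exp\big(-\rho\gamma\max\{t-T,0\}\big)\,|\tilde\lambda(0)|.
$$

**P3.** There are $\varepsilon_0,K_1>0$, which may depend on $\alpha$ and $\gamma$, with the following property. If (7) is fed with measurements of $\mathbf v,\mathbf i$ whose errors are bounded by $\varepsilon\le\varepsilon_0$, its states remain bounded and
$$
|\tilde\lambda(t)|\le K_1\exp(-\rho\gamma t/2)\|\tilde M(0)\|+K_1\varepsilon.
$$

The correction term in (7) is the gradient on $\mathcal M_1$ of the convex criterion $\frac12\mathrm{tr}(\hat MQ\hat M)+\frac12\|\hat M_-\|^2$. The terms containing $\nu$ serve only to prevent integrator drift.

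*Proof.* System (7) is a cascade in which each equation is globally Lipschitz in its own state. So solutions exist for all $t\ge0$, and $\hat M$ stays in $\mathcal M_1$. Put $\eta:=\lambda-\xi$ and $S:=S(\eta)$. Then
$$
\dot\eta=\nu,\qquad \dot S=DS,\qquad \dot M=DM+MD^\top.
$$

*Step 1: the offset $\eta$.* The diameter of $\mathcal D(t)$ is less than $d_0:=5\psi+\|a\|_\infty$. By (2), $|\mu|\le\psi+|a|/2$, so $\mathcal D(t)$ contains the disc of radius $\psi$ about $\lambda$.

Every $y\in\mathcal D(t)$ satisfies $(y-\pi_t(\xi))^\top\nu\le0$. When $\nu\ne0$, take $y=\lambda+\psi\nu/(2|\nu|)$. This gives
$$
\eta^\top\nu\le-\frac{|\nu|^2}{\alpha}-\frac\psi2|\nu|.\tag{8}
$$
Hence $|\eta|\le d_0$ and $\int_0^\infty|\nu|\,dt\le d_0^2/\psi$. Let $s_0\ge1$ bound the operator norm of $S(y)$ for $|y|\le2d_0$.

*Step 2: the filter.* Put $\bar Q:=S^\top QS$. Lemma 1 gives $S^\top\phi=\varphi(\mathbf x,a)$, so
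$$
\bar Q(t)=\int_0^t\alpha\exp(-\alpha(t-s))\,(\varphi\varphi^\top)(\mathbf x(s),a(s))\,ds.\tag{9}
$$
Thus $Q$ is bounded and positive semidefinite. By (4), $\bar Qm(0)=0$, and therefore $QM=0$.

Let $\mathcal K$ be the closure of the range of $(\mathbf x,a)$. It is compact, and its points $(y,a)$ satisfy $y\ne0$ and $F(y,a)=0$. Let $\mathcal Q$ be the set of matrices $P$ in the convex hull of $\{0\}\cup(\varphi\varphi^\top)(\mathcal K)$ such that
$$
m(e)^\top Pm(e)\ge\alpha\exp(-\alpha T)\,\delta|e|^2\qquad\text{for all }e.
$$
This set is compact. By (9) and Assumption 2, $\bar Q(t)\in\mathcal Q$ for $t\ge T$.

*Step 3: a uniform error bound.* For $N\in\mathcal M_0$ define
$$
n(N):=\max\{-g^\top Ng:\ g\in\mathbb R^9,\ g_1=0,\ |g|\le1\}\ge0.
$$
Suppose that $\mathrm{tr}(NPN)+n(N)^2=0$ for some $P\in\mathcal Q$ and $N=\Lambda(mm^\top)\in\mathcal M_0$. Write $P$ as a finite sum $\sum_k w_k\varphi_k\varphi_k^\top$ with $0<w_k\le1$ and $\varphi_k\in\varphi(\mathcal K)$. Then $N\varphi_k=0$ for every $k$. Lemma 2 applies with $f_k=\varphi_k^\top m$, and gives $N=0$.

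By compactness and homogeneity, there is therefore $\rho_0>0$ such that
$$
\mathrm{tr}(NPN)+n(N)^2\ge\rho_0\|N\|^2\qquad\text{for all }P\in\mathcal Q,\ N\in\mathcal M_0.
$$
Apply this with $P=\bar Q$ and
$$
N=S^{-1}\tilde MS^{-\top}=S^{-1}\hat MS^{-\top}-m(0)m(0)^\top.
$$
The last term does not contribute to $g^\top Ng$ when $g_1=0$. Hence
$$
n(N)\le s_0^2\|\hat M_-\|,\qquad \mathrm{tr}(N\bar QN)\le s_0^2\,\mathrm{tr}(\tilde MQ\tilde M),\qquad \|\tilde M\|\le s_0^2\|N\|.
$$
With $\rho:=\rho_0/s_0^8$, we obtain
$$
\mathrm{tr}(\tilde MQ\tilde M)+\|\hat M_-\|^2\ge\rho\|\tilde M\|^2\qquad\text{for }t\ge T.\tag{10}
$$

*Step 4: convergence.* Since $M$ is positive semidefinite, $\langle\tilde M,\hat M_-\rangle\ge\|\hat M_-\|^2$. Using $QM=0$ and $\tilde M\in\mathcal M_0$, we get
$$
\tfrac12\tfrac{d}{dt}\|\tilde M\|^2\le2\|D(\nu)\|\,\|\tilde M\|^2-\gamma\big[\mathrm{tr}(\tilde MQ\tilde M)+\|\hat M_-\|^2\big].\tag{11}
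$$
The bracket is always nonnegative, and it satisfies (10) for $t\ge T$. By Step 1, $\int_0^\infty\|D(\nu)\|\,dt$ has a bound independent of $\alpha$ and $\gamma$. Since $\tilde\lambda=\mathrm{col}(\tilde M_{21},\tilde M_{31})$, P1 follows.

The matrix $\hat M(0)$ in P2 lies in $\mathcal M_1$, because it corresponds to the functional $g\mapsto g(0)+\nabla g(0)^\top(\lambda_0-\xi(0))$. Since $\lambda(0)\in\mathcal D(0)$, both $|\lambda_0-\xi(0)|$ and $|\eta(0)|$ are at most $|\tilde\lambda(0)|$. Together with $|\eta(0)|\le d_0$, this gives $\|\tilde M(0)\|\le K|\tilde\lambda(0)|$.

Moreover, $(|\mathbf x|^2-a^\top\mathbf x)\mathbf x=\psi r^2\mathbf c$ has argument $\theta$ and norm at least $\psi x_{\min}^2$. So $|\tilde\theta|\le K|\tilde\lambda|$, and P2 follows after enlarging $K_0$.

*Step 5: sensor errors.* For small $\varepsilon$, the perturbed disc still has diameter at most $d_0$ and contains the disc of radius $\psi/2$ about $\lambda$. So (8) still holds, and now $\dot\eta=\nu+O(\varepsilon)$.

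If $|\eta|\ge2d_0$, then $|\nu|\ge\alpha|\eta|/2$, and (8) shows that $|\eta|$ decreases when $\varepsilon$ is small. Hence $|\eta|\le2d_0$. Integrating (8) gives
$$
\int_s^t|\nu|\le K+K\varepsilon(t-s).
$$
Next,
$$
\dot{\bar Q}=-\alpha\bar Q+\alpha(\varphi\varphi^\top)(\mathbf x,a)+O(\varepsilon)(1+\|\bar Q\|),
$$
so $\bar Q$ differs from (9) by $O(\varepsilon)$. Also $\dot M=DM+MD^\top+O(\varepsilon)$. Apply Steps 3 and 4 with the matrix (9), and treat the differences as perturbations. Almost everywhere,
$$
\tfrac d{dt}\|\tilde M\|\le\big(K|\nu|+K\varepsilon-\rho\gamma\,1_{\{t\ge T\}}\big)\|\tilde M\|+K\varepsilon.
$$
Gronwall's inequality gives P3 for small $\varepsilon$. ∎

## 5 The Excitation Condition

In this section Assumption 1 holds and $\mathbf i$ is uniformly continuous. Since $\lambda$ is Lipschitz, the shifts $(\mathbf x,a)(t_k+\cdot)$, with $t_k\ge0$, have subsequences that converge locally uniformly on $[0,\infty)$. We call their limits *limit motions* and denote them by the same letters. They satisfy $\mathbf x=r\mathbf c(\theta)$ with $\theta$ continuous, $|r|\ge x_{\min}$, and the same constant sign of $r$.

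**Lemma 3.** If Assumption 2 fails, then some limit motion satisfies one of the following.

- **(A)** $F(\mathbf x+e,a)\equiv0$ for some constant $e\ne0$.
- **(B)** $\mathbf n^\top\nabla_yF(\mathbf x,a)\equiv0$ for some constant unit vector $\mathbf n$.

If $\kappa<1$, then in case (A) we can choose $e$ so that $\mathbf x+e$ always lies on the limaçon.

*Proof.* There are $t_k\ge0$ and $e_k\ne0$ with
$$
\int_{t_k}^{t_k+k}F(\mathbf x+e_k,a)^2\,ds<|e_k|^2/k.
$$
The $e_k$ are bounded, because $F$ grows like $|e|^4$. Pass to a subsequence along which the shifts, $e_k$ and $e_k/|e_k|$ all converge. If $e_k\to e\ne0$, we get (A). If $e_k\to0$, dividing by $|e_k|^2$ gives (B).

If $\kappa<1$, the limaçon stays at distance at least $(1-\kappa)\psi$ from the origin. By continuity, either $\mathbf x+e$ always lies on it, or $\mathbf x+e\equiv0$. In the second case $\theta$ is constant, and we replace $e$ by $-2\psi\mathbf c$, as in Proposition 1. ∎

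We write $\operatorname{osc}$ for the maximum minus the minimum.

**Proposition 3.** Let Assumption 1 hold and let $\mathbf i$ be uniformly continuous. Then Assumption 2 holds if one of the following is true for all $t\ge0$, with constants $\tau,\Theta,\Delta,\beta,\delta_1>0$ independent of $t$.

- **C1.** $r>0$ and $\operatorname{osc}_{[t,t+\tau]}\theta\ge2\pi$.
- **C2.** $\kappa<1$ and $\operatorname{osc}_{[t,t+\tau]}\theta\ge\Theta>4\arcsin\kappa$.
- **C3.** $\operatorname{osc}_{[t,t+\tau]}\mathbf n^\top\mu\ge\Delta>\|a\|_\infty$ for every unit vector $\mathbf n$.
- **C4.** $\frac1\tau\int_t^{t+\tau}\Phi\Phi^\top ds\ge\delta_1I_2$ with $\delta_1>\beta^2\|a\|_\infty^2$.

*Proof.* Each condition passes to limit motions. For C4, take a further subsequence along which $\zeta(t_k)$ converges. It therefore suffices to exclude (A) and (B).

*C1.* At a time when $\mathbf c=e/|e|$,
$$
F(\mathbf x+e,a)=(r+|e|)^2\,|e|\,(|e|+2\psi)>0.
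$$
At a time when $\mathbf c=\mathbf n$, (4) gives $\mathbf n^\top\nabla_yF=2\psi r^2>0$.

For the other conditions, identify $\mathbb R^2$ with $\mathbb C$, and put $z:=\exp(j\theta)$ and $b:=\bar a/2$. Then $\mu=\psi z+bz^2$. If $\mathbf x+e$ lies on the limaçon, there is a unit complex number $w$ with
$$
e=\psi(w-z)+b(w^2-z^2).\tag{12}
$$
In case (B), $\mathbf n$ is parallel to the nonzero tangent vector $a_q\mathbf c+rJ\mathbf c=jz(\psi+2bz)$.

*C3 and C4.* We have $|\mu|^2=\psi^2+|b|^2+2\psi\,\mathrm{Re}(bz)$, and the same formula holds for $\mu+e$ with $w$ in place of $z$. Hence
$$
e^\top(\mu+e/2)=\psi\,\mathrm{Re}\big(b(w-z)\big)=-\mathrm{Re}\big(\overline{bzw}\,e\big),
$$
where the second equality follows from (12). Thus, with $\mathbf n=e/|e|$,
$$
|\mathbf n^\top(\mu+e/2)|\le\|a\|_\infty/2.\tag{13}
$$
At times when $\mathbf x+e=0$, the left side of (13) equals $\psi/2$. By Lemma 3 such times need only be considered if $\kappa\ge1$, and then (13) still holds. Letting $w\to z$ in (12) and (13) gives $|\mathbf n^\top\mu|\le\|a\|_\infty/2$ in case (B).

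In both cases, $\mathbf n^\top\mu$ stays within $\|a\|_\infty/2$ of a constant. This contradicts C3. The filter (3) rejects constants and has $\mathcal L_2$ gain $2\beta$, so
$$
\limsup_{t\to\infty}\frac1t\int_0^t(\mathbf n^\top\Phi)^2ds\le\beta^2\|a\|_\infty^2.
$$
This contradicts C4.

*C2.* Let $s_1:=\arcsin\kappa$. In case (B), $\theta+\arg(\psi+2bz)$ is constant and $|\arg(\psi+2bz)|\le s_1$. So $\operatorname{osc}\theta\le2s_1$.

In case (A), rotate the axes so that $e=-2\psi E$ with $E>0$. Put $u:=-z/w\neq-1$ and $Z:=2Ez-1$. Equation (12) becomes $Z-u=\overline{bz}\,(1-u^2)/\psi$, so
$$
|Z-u|\le\kappa\,|\mathrm{Im}\,u|.\tag{14}
$$
Thus $\sin\theta$ has the sign of $\mathrm{Im}\,u$, and it vanishes only if $u=z=E=1$. By symmetry, consider $y:=\mathrm{Im}\,u\ge0$ and $\theta\in[0,\pi)$.

Let $s_2\in[s_1,\pi/2)$ solve $\sin s_2=\kappa+\frac12\kappa^2\cos s_2$. Then $s_2\le\frac\pi2\cdot\frac32\kappa\le3s_1$. We have
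$$
\begin{aligned}
|u-j\tan s_1|^2&=\sec^2s_1-2y\tan s_1\le(\sec s_1-\kappa y)^2,\\
|u+j\tan s_2|^2&=\sec^2s_2+2y\tan s_2\ge(\sec s_2+\kappa y)^2.
\end{aligned}
$$
With (14), these give $|Z-j\tan s_1|\le\sec s_1$ and $|Z+j\tan s_2|\ge\sec s_2$. Expanding both,
$$
\cos(\theta+s_2)\le E\cos s_2\le E\cos s_1\le\cos(\theta-s_1).
$$
Hence $\theta\in[\theta_E-s_2,\theta_E+s_1]$, where $\theta_E:=\arccos(E\cos s_1)$.

If $E\neq1$, then $\sin\theta$ cannot change sign, and $\operatorname{osc}\theta\le s_1+s_2\le4s_1$. If $E=1$, then $\theta_E=s_1$, so $|\theta|\le2s_1$ for either sign. Both alternatives contradict C2. ∎

Condition C1 places no bound on the saliency. Its hypothesis $r>0$ is automatic in the usual regime $L_d\le L_q$, $\mathbf i^\top\mathbf c\le0$. Conditions C3 and C4 can be checked from measured signals, and C4 is the PE hypothesis of [1] with a lower bound on its level.

For the experimental motor of [1], $\psi=0.59$ Wb and $L_0=-5.3$ mH. If $|\mathbf i|\le5$ A, then C2 is met by a recurrent swing of 11 electrical degrees.

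**Remark (sharpness).** In Proposition 1, Assumption 2 fails, while $\operatorname{osc}\mathbf n^\top\mu=\|a\|_\infty$ over each period for every $\mathbf n$. So the threshold in C3 is optimal. In the same example, the mean of $\Phi\Phi^\top$ tends to $\frac12\beta^2\|a\|_\infty^2I_2$ as $\omega\to\infty$. So the threshold in C4 is optimal within a factor of two.

For C2, take $\theta=\theta_0\sin t$ with $\theta_0>0$ small, and $a=\mathrm{col}(0,\psi\tan(\theta/2)/\cos\theta)$. Then $\mathbf x=\psi\,\mathrm{col}(1,\tan\theta)$. The angle $\pi-\theta$ produces the same $(\mathbf v,\mathbf i)$, with the flux shifted by $\mathrm{col}(-2\psi,0)$. The swing is $2\theta_0=4\kappa+O(\kappa^3)$, so the constant 4 cannot be lowered.

We finally show that Assumption 2 is necessary, in two senses. The first concerns the error system of [1], which reads
$$
\begin{aligned}
\dot{\tilde{\mathbf x}}&=-\gamma_0\Phi(\Phi^\top\tilde{\mathbf x}+\chi-\beta g),\qquad \dot\chi=-\beta\chi+\beta^2g,\\
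g&:=\psi a^\top\big(\sigma(\mathbf x+\tilde{\mathbf x})-\mathbf c\big).
\end{aligned}\tag{15}
$$
Here $\sigma(y)=y/|y|$ if $|y|\ge\epsilon$, and $\sigma(y)=0$ otherwise.

The second concerns arbitrary estimators. A *robust exponential estimator* for the record $(\mathbf v,\mathbf i)$ is any rule that assigns a function $\hat\lambda$ to each starting time $t_0\ge0$ and guess $\lambda_0$, such that, for some constants $T_2,K_2,\rho_2>0$,
$$
|\hat\lambda(t)-\lambda^\circ(t)|\le K_2\exp(-\rho_2(t-t_0))\,|\lambda_0-\lambda^\circ(t_0)|+K_2\varepsilon.\tag{16}
$$
This must hold for all $t\ge t_0+T_2$, all $\varepsilon\ge0$, and all solutions $(\lambda^\circ,\theta^\circ,\mathbf v^\circ,\mathbf i^\circ)$ of (1) on $[t_0,t]$ whose voltage and current are within $\varepsilon$ of the record.

**Proposition 4.** Let Assumption 1 hold, let $\mathbf i$ be uniformly continuous, and let $\kappa<1$.

(a) If (15) is GES, uniformly in the initial time, for some $\beta,\gamma_0>0$ and $0<\epsilon<(1-\kappa)\psi$, then Assumption 2 holds.

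(b) A robust exponential estimator exists if and only if Assumption 2 holds. In that case (7), initialized as in P2, is one for all $\alpha,\gamma>0$.

*Proof.* Suppose that Assumption 2 fails. For $y\ne0$ put $h(y):=|y|-\psi-a^\top y/|y|$. Then
$$
F=|y|^2h\,(h+2\psi),\qquad h+2\psi\ge(1-\kappa)\psi.
$$
Let $t_k$ generate the limit motion of Lemma 3. Take $e_k=e$ in case (A) and $e_k=\mathbf n/k$ in case (B), and write $h_k:=h(\mathbf x+e_k)$. For each fixed $\tau$, uniformly on $[t_k,t_k+\tau]$,
$$
|\mathbf x+e_k|\ge(1-\kappa)\psi-o(1),\qquad h_k=o(|e_k|)\qquad\text{as }k\to\infty.\tag{17}
$$

(a) For $\tilde{\mathbf x}=e_k$ and large $k$, direct expansion gives
$$
2e_k^\top\mu+|e_k|^2-g=(|\mathbf x+e_k|+\psi)h_k=:G_k.
$$
Put $\chi_k:=\zeta^\top e_k+\beta|e_k|^2$. By (3),
$$
\Phi^\top e_k+\chi_k-\beta g=\beta G_k,\qquad \dot\chi_k=-\beta\chi_k+\beta^2g+\beta^2G_k.
$$
So $(e_k,\chi_k)$ solves (15) on $[t_k,t_k+\tau]$ up to an error $o(|e_k|)$. By (17) and the bound on $\epsilon$, the vector field is uniformly Lipschitz in a tube of fixed radius about this curve.

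By Gronwall's inequality, the exact solution with the same initial value satisfies $|\tilde{\mathbf x}(t_k+\tau)|\ge|e_k|/2$ for large $k$. Its initial norm is at most $K|e_k|$, with $K$ independent of $\tau$. For large $\tau$ this contradicts uniform GES.

(b) On $[t_k,t_k+\tau]$ define
$$
\lambda^\circ=\lambda+e_k,\quad \mathbf c(\theta^\circ)=\frac{\mathbf x+e_k}{|\mathbf x+e_k|},\quad \mathbf i^\circ=\mathbf i+\frac{h_k}{L_d}\mathbf c(\theta^\circ),\quad \mathbf v^\circ=\mathbf v+R(\mathbf i^\circ-\mathbf i).
$$
Since $L_q+L_0=L_d$, this solves (1). By (17), it is within $\varepsilon=o(|e_k|)$ of the record.

Take $t_0=t_k$, $\lambda_0=\lambda(t_k)$ and $\tau\ge T_2$. Inequality (16) for the original solution, with $\varepsilon=0$, gives $\hat\lambda(t_k+\tau)=\lambda(t_k+\tau)$. For the new solution it then gives
$$
|e_k|\le K_2\exp(-\rho_2\tau)|e_k|+o(|e_k|).
$$
This is false for large $\tau$ and $k$, so no robust exponential estimator exists.

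Conversely, let Assumption 2 hold, and take $T_2=T$. We claim that $|\lambda^\circ-\lambda|\le K\varepsilon$ on $[t_0,t]$. For $\varepsilon>1$, this follows from
$$
|\lambda^\circ|\le\psi+\max\{L_d,L_q\}\,|\mathbf i^\circ|.
$$
For $\varepsilon\le1$, the same inequality bounds $\lambda^\circ$. On each window of length $T$, the difference $\lambda^\circ-\lambda$ is within $O(\varepsilon)$ of a constant $e$. Equation (4) for the second solution then gives $F(\mathbf x+e,a)=O(\varepsilon)$ on that window, and Assumption 2 gives $|e|=O(\varepsilon)$. This proves the claim.

The constants in Proposition 2 can be chosen independently of the starting time, because $d_0$, $\mathcal K$, $T$ and $\delta$ serve for every shift of the trajectory. Now (16) follows from P2 and the triangle inequality. ∎

## 6 Concluding Remarks and Future Research

Under Assumptions 1 and 2, the observer (7) is GES with no restriction on the gain, the bandwidth or the saliency. The change of excitation hypothesis with respect to [1, 2] is forced by Proposition 1. For uniformly continuous currents and $\kappa<1$, Proposition 4 shows that no robust exponential estimator works on more trajectories.

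The design has a computational price: 71 scalar states and the negative part of a symmetric $9\times9$ matrix. We have not tested it in simulations or experiments. The following questions remain.

- The constant $\rho$ is obtained by compactness. An explicit lower bound would help in tuning.
- Necessity of Assumption 2 is proved only for $\kappa<1$.
- Polarity detection at standstill needs a richer model than (1), for instance one with magnetic saturation.
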